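# The Exact Trade-off between Prediction Horizon, Consistency and Robustness in Deterministic Data Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo, Tang and Lee studied online data replication with unit storage rate, transfer cost $\lambda$ and one predicted bit per request. They obtained consistency $\frac{5+\alpha}{3}$ with robustness $1+\frac1\alpha$, and a lower bound of $\frac32$ on deterministic consistency. We determine how far these results can be improved by any predictor that looks at most $w\lambda$ time units ahead, where $w\ge1$. A deterministic $c$-consistent and $\rho$-robust algorithm, with additive constants independent of the number of servers, must have $\rho\ge2$ and
$$c\ \ge\ \max\Big\{1+\frac1{w+1},\ \Gamma(\rho)\Big\}.$$
Here $\Gamma$ is an explicit function that equals $2$ at $\rho=2$ and reaches $1$ at $\rho=\frac{3+\sqrt5}{2}$. Given a forecast of all requests in the next $w\lambda$ time units, this bound is attained with an arbitrarily small loss in robustness. For $w=1$, one bit per request suffices: it is the original question, asked at a later moment. With the original predictions, $\Gamma(\rho)$ is the optimal deterministic consistency whenever $\Gamma(\rho)\ge\frac53$.

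## 1 Introduction

A distributed system pays to store copies of a data object and pays again to move them. It must choose which copies to keep before it knows where the object will be needed. In the cost-driven replication problem, a copy costs 1 per time unit, a transfer costs $\lambda$, and some copy must exist at all times.

Without predictions, Wang *et al.* [1] gave a 3-competitive algorithm, and Wang *et al.* [2] proved a deterministic lower bound of 2. Zuo *et al.* obtained the ratio $1+\frac{\sqrt2}{2}$ by randomization [3], and later treated servers with different storage prices [4].

Zuo, Tang and Lee [5] added predictions, following work on ski rental [6, 7]. After each request, one bit says whether the same server will be requested again within time $\lambda$. For $\alpha\in(0,1]$, their algorithm has ratio $\frac{5+\alpha}3$ when the bits are correct (*consistency*) and $1+\frac1\alpha$ in all cases (*robustness*). They also describe a variant aimed at any robustness target of 2 or more, and prove that deterministic consistency is at least $\frac32$. This leaves two questions. Is the barrier $\frac32$ due to the problem or to the predictor? And how much robustness must be given up for a given consistency?

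Forecasts of a time window have been studied in related models. Lu and Chen [8] showed that, in server provisioning, a window of one break-even interval suffices for optimality. Lin *et al.* [9] and Mansouri *et al.* [10] obtained ratios of the form $1+O(1/w)$ by repeatedly optimizing over a window of length $w$. Chen *et al.* [11] studied committing to such plans. We use both replanning and commitment, on a schedule that yields the exact constant.

We prove the following. Throughout, $w\ge1$, and additive constants may not depend on the number of servers.

1. No predictor that looks at most $w\lambda$ ahead allows deterministic consistency below $1+\frac1{w+1}$, or randomized consistency below $1+\frac1{w+2\sqrt w+2}$.
2. Whatever the predictor, a deterministic $\rho$-robust algorithm has $\rho\ge2$ and consistency at least $\Gamma(\rho)$, defined in (1).
3. With a forecast of the next $w\lambda$ time units, one algorithm meets both deterministic bounds, up to an arbitrarily small loss in robustness. For $w=1$ it needs only the question of [5], postponed until a request arrives at another server. So $\frac32$ is exactly the deterministic limit of predictors that look $\lambda$ ahead.
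4. With the predictions of [5] unchanged, we obtain the exact deterministic trade-off wherever $\Gamma(\rho)\ge\frac53$. Consistency $\frac53$ is compatible with robustness $2.017$ but not with $2.016$.

| Predictions | Consistency | Least deterministic robustness |
|---|---|---|
| bits of [5] | $5/3$ | $\approx2.016$ |
| postponed bits, or window $\lambda$ | $3/2$ (optimal) | $\approx2.041$ |
| window $2\lambda$ | $4/3$ (optimal) | $\approx2.086$ |
| window $9\lambda$ | $11/10$ (optimal) | $\approx2.243$ |

## 2 Problem Definition

We use the model of [5] and rescale so that $\lambda=1$. There are $n$ servers, and initially only $s_1$ holds a copy. Request $r_i$ arises at server $s[r_i]$ at time $t_i$, where $0=t_0<t_1<\dots<t_m=T$ and $r_0$ is a dummy request at $s_1$. A request at a server without a copy needs a transfer. Costs are counted up to time $T$. We write ALG and OPT for the online and optimal offline costs.

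Let $g_i$ be the time from $r_i$ to the next request at the same server, with $g_i=\infty$ if there is none. The interval $G_i=[t_i,t_i+g_i)$ at that server is a *gap*. We consider three predictors.

- **Early bits** [5]. At time $t_i$, a bit says whether $g_i\le1$.
- **Late bits.** At time $t_i$, if $s[r_i]\ne s[r_{i-1}]$, a bit says whether $s[r_{i-1}]$ has a request in $(t_i,t_i+1]$.
- **Window $w\ge1$.** At any time $t$, a forecast lists the requests in $(t,t+w]$.

A predictor has *horizon* $w$ if its correct output at time $t$ is determined by the requests up to time $t+w$. Both kinds of bits have horizon 1.

An algorithm is *$c$-consistent* if $\mathrm{ALG}\le c\cdot\mathrm{OPT}+K$ whenever the predictions are correct. It is *$\rho$-robust* if $\mathrm{ALG}\le\rho\cdot\mathrm{OPT}+K$ for all predictions. The constant $K$ depends on neither $n$ nor the requests. The guarantees in [5] have $K=0$, so our lower bounds apply to them.

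Let $\varphi=\frac{1+\sqrt5}2$. Define $\Gamma(\rho)=1$ for $\rho\ge\varphi^2$, and
$$\Gamma(\rho)=\rho-\frac{\rho}{\rho-1}\left(\frac{\rho(\rho-2)}{\rho-1}\right)^{1-1/\rho}\qquad(2\le\rho\le\varphi^2).\tag{1}$$
This function is continuous. We write $x_+=\max\{x,0\}$.

## 3 Algorithm Design

### 3.1 Routes and Queries

A *route* $P$ names a *primary* server $P(t)$ at each time. It starts at $s_1$. At each request it either stays where it is or moves to the requested server, and it never changes otherwise. Routes are right-continuous. We write $M$ for the route that always moves.

A request at a server other than the current primary is a *conflict*. Only one of the two servers is primary afterwards, and the gap in progress at the other is *released*. Thus a route occupies an initial part of each gap, possibly empty, which we call its *stint* on that gap.

A server is *hot* at time $t$ if it has a request in $(t,t+1]$, and *cold* otherwise. Let $H_P(J)$ be the amount of time in $J$ at which $P(t)$ is hot, and let $H_P$ be the total.

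Our *base algorithms* keep a copy at the primary. Each released gap $G_i$ is *queried* once, at a time $\theta_i$ no later than its release. The query asks whether the gap ends by time $\theta_i+1$. If the answer is positive, the copy is kept until the gap ends. If it is negative, the copy is deleted at the release.

- With early bits, the route is $M$, and every gap is queried at its start.
- With late bits, the route is $M$, and gaps are queried at their release.
- With a window, gaps are queried at their release, and the route is planned as follows.

### 3.2 Planning with a Window

Put $L=w-1$. At time $u$, the forecast determines which servers are hot up to time $u+L$. A *plan at time $u$* is a route that agrees with the route followed before $u$ and moves at every request after $u+L$. It is *proper* if its primary at time $u+L$ is hot or equals $M(u+L)$.

The *planning times* are $0,w,2w,\dots$, together with all request times in the intervals $[jw-1,jw)$ for $j\ge1$. At a planning time $u$, the algorithm adopts a plan with the most hot time in $[u,u+L]$, preferring a proper one among these. It follows that plan until the next planning time.

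### 3.3 Grace Periods and Fallback

To obtain robustness, we delay some deletions. The delays are staggered across copies, so that together they imitate a randomized ski-rental strategy [12, 6]. For a target $\rho\in[2,\varphi^2]$, put
$$\beta=\frac1{\rho-1},\qquad y=\frac1\beta-\beta,\qquad F(t)=\min\Big\{1,\ y\Big(\frac{\beta}{\beta-t}\Big)^{1+\beta}\Big\}\quad(0\le t<\beta),$$
and $F(t)=1$ for $t\ge\beta$. Note that $\beta\le1$, $0\le y\le1$ and $\rho\beta=\rho-y=1+\beta$.

Let $\rho>2$, fix an integer $N\ge1$, and put $\tau_l=\min\{t\ge0:F(t)\ge\frac{l-1}N\}$ for $1\le l\le N$. We add two rules to the base algorithm.

**Grace periods.** In each *slot* $[j,j+1)$, $j=0,1,\dots$, the first five negative answers receive grace period 0. The following ones receive $\tau_1,\dots,\tau_N,\tau_1,\dots$ cyclically. A copy with grace period $\tau$ is deleted at its release or at time $\theta_i+\tau$, whichever is later.

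**Fallback.** Let $t^*$ be the first time at which the requests contradict a prediction that the algorithm has used. From $t^*$ on, it ignores predictions and moves the primary at every request. It deletes a non-primary copy as soon as its age is at least $\beta$. Age is counted from the query if the gap was released before $t^*$, and from the start of the gap otherwise.

A request that arises exactly at a deletion time is served first.

**Theorem 1.** *Let $c_0=\frac53$ for early bits, $c_0=\frac32$ for late bits, and $c_0=1+\frac1{w+1}$ for a window $w\ge1$. Let $2<\rho\le\varphi^2$. With correct predictions, the algorithm satisfies $\mathrm{ALG}\le\max\{c_0,\Gamma(\rho)\}\cdot\mathrm{OPT}$. With arbitrary predictions, it satisfies $\mathrm{ALG}\le(\rho+\frac1N)\,\mathrm{OPT}+O(N)$, where the implied constant is absolute.*

## 4 Preliminaries for Analysis

The three propositions in this section are proved in the appendix.

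### 4.1 Costs in Terms of Routes

Releasing at time $t$ a gap that ends at time $b$ has *price* $\min\{1,b-t\}$. Let $X(P)$ be the total price of the releases of $P$, and let $B=\sum_{i=0}^m\min\{1,g_i\}$.

**Proposition 1.** *A base algorithm that follows $P$ and receives correct answers at the release times costs $T+X(P)$. Moreover, $X(P)=B-1-H_P$ and $\mathrm{OPT}=T+\min_PX(P)$.*

Fix an optimal route $Q$, and let $D(J)$ be the time in $J$ at which $Q$ is cold. No server is hot after $T$, so
$$\mathrm{OPT}=B-1+D([0,T]).\tag{2}$$

For $z\le\infty$, let $k_z(t)$ count the indices $i$ with $t_i<z$ and $t\in[t_i,t_i+\min\{1,g_i\})$. Then $k=k_\infty$ counts the servers requested in $(t-1,t]$. Define
$$E=\int(k(t)-2)_+\,dt,\qquad Y=\{t:\ Q\text{ has a conflict in }(t-1,t]\}.$$

**Proposition 2.** *(a) $T+|Y|+E\le\mathrm{OPT}$. (b) The times at which $Q$ is hot and differs from $M$ have measure at most $|Y|$.*

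The term $T+|Y|$ will pay for a poor choice of route, and $E$ will pay for the grace periods.

### 4.2 Cost of Grace Periods

Put $S(t)=\int_0^t(1-F)$ and $\mu=S(\beta)$.

**Proposition 3.** *We have $\mu=\Gamma(\rho)-1$. If $\rho>2$, then for all $t\ge0$,*
$$S(t)+(\beta-t)_+\Big(1+\frac{F(t)}\beta\Big)\le\frac1\beta .$$

The fraction of $\tau_1,\dots,\tau_N$ that are at most $t$ lies between $F(t)$ and $F(t)+\frac1N$. Hence the average of $\min\{\tau_l,t\}$ is at most $S(t)$, and the average of $\tau_l$ is at most $\mu$.

**Lemma 1.** *If all negative answers given before time $z$ are correct, their grace periods sum to at most $\mu\int(k_z-2)_+$.*

*Proof.* Suppose slot $[j,j+1)$ contains $\nu>5$ of these answers. The list $\tau_1,\dots,\tau_N$ is sorted, so their grace periods sum to at most $\mu(\nu-5)$.

A gap that starts before the slot and is queried in it was primary just before time $j$. So at least $\nu-1$ of the gaps start in the slot, and each has length above 1. Let $k^{(j)}(t)$ count those with $t\in[t_i,t_i+1)$. This function vanishes outside $[j,j+2)$, so $\int(k^{(j)}-2)_+\ge(\nu-1)-4$.

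Now sum over the slots, using $\sum_jk^{(j)}\le k_z$ and the superadditivity of $x\mapsto(x-2)_+$ on $x\ge0$. ∎

## 5 Robustness Analysis

We prove the second bound of Theorem 1. If no prediction is contradicted by time $T$, put $t^*=T$, since falling back at $T$ does not change the cost.

Let the algorithm run until only the primary copy remains. It then has made as many deletions as transfers. Let $C_i$ be the non-primary storage cost in $G_i$, plus 1 if the copy is deleted in $G_i$. Then $\mathrm{ALG}\le T+\sum_iC_i$. We divide the gaps into four classes.

- The *current* gap is the one occupied by the primary just before $t^*$. It has $C_i\le2$.
- A gap is *new* if $t_i\ge t^*$.
- Any other gap is *pending* if it is queried in $[t^*-1,t^*)$ and ends at or after $t^*$.
- The remaining gaps are *settled*.

Let $B_{\rm new},B_{\rm pen},B_{\rm set}$ be the corresponding parts of $B$.

**Settled gaps.** Put $z=t^*-1$. Answers given before $z$ are correct, and so are answers about gaps that end before $t^*$. A gap that receives a negative answer in $[z,t^*)$ cannot end before $t^*$, so it is not settled. Hence a settled gap costs at most $\min\{1,g_i\}$ plus its grace period. By Lemma 1, these grace periods total at most $\int(k_z-2)_+$.

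If $Q$ is hot at a time $t<t^*-2$, the last request in $(t,t+1]$ shows that $k_z(t+1)\ge1$. Therefore
$$t^*\le D([0,t^*])+2+\int\min\{1,k_z\}.$$
At most two gaps that start before $z$ are not settled: the current gap, and the one occupied by the primary just before $z$. So $\int k_z\le B_{\rm set}+2$. Since $\min\{1,x\}+(x-2)_+\le x$, we get
$$t^*+\sum_{\rm settled}C_i\le2B_{\rm set}+D([0,t^*])+4.\tag{3}$$

**New gaps.** Let $U$ be the set of $t\in[t^*,T]$ with no request in $(t-\beta,t]$. Charge a new gap $g_i$ if $g_i\le\beta$, and $\beta+1$ otherwise. This covers $C_i$ and any primary storage in the first $\beta$ time units of the gap. The rest of the primary storage after $t^*$ is at most $|U|+1$.

We bound $|U|$ on each stint of $Q$. At most one stint that meets $[t^*,T]$ lies on a gap that is not new, and its hot time is at most 1. On a new gap, $U$ misses the first $\beta$ time units. The hot time there is at most $\min\{1,g_i\}$, and it is zero if $g_i=\infty$. Thus
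$$|U|\le D([t^*,T])+1+\sum_{\text{new},\ \beta<g_i<\infty}(\min\{1,g_i\}-\beta).$$
Add each term of the last sum to the charge of its gap. That charge becomes $1+\min\{1,g_i\}\le\rho\min\{1,g_i\}$. An infinite gap is charged $1+\beta=\rho-y$. If there are $I$ infinite new gaps, then
$$(T-t^*)+\sum_{\rm new}C_i\le\rho B_{\rm new}-yI+D([t^*,T])+2.\tag{4}$$

**Pending gaps.** These lie at distinct servers, and the server of a finite pending gap also has an infinite new gap. So the term $-yI$ in (4) provides a credit of $y$ for each finite pending gap. Define the *excess*
$$e_i=C_i-\rho\min\{1,g_i\}-y\cdot\mathbf 1[g_i<\infty].$$
Let $a=t^*-\theta_i\in(0,1]$, so that $g_i\ge a$. There are two cases.

*Case A: the copy still exists at $t^*$.* If it survives to the end of the gap, then $C_i\le\min\{1,g_i\}$ and $e_i\le-y=\beta-\frac1\beta$. Otherwise $C_i\le\max\{a,\beta\}+1$ and $g_i\ge\beta$. Since $\rho\beta+y=\rho$, we have in both situations
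$$e_i\le\max\{a,\beta\}-\tfrac1\beta\le0.$$

*Case B: the copy was deleted before $t^*$.* Its answer was negative, with a grace period $\tau<a$, and $C_i\le\tau+1$. Checking $g_i=\infty$ and $g_i<\infty$ separately gives
$$e_i\le\tau-\tfrac1\beta+\rho(\beta-a)_+.$$

Thus a positive answer has $e_i\le0$, and a negative answer with grace period $\tau$ has $e_i\le f(a,\tau)$, where
$$f(a,\tau)=\min\{\tau,a\}+(\beta-a)_+\Big(1+\frac{\mathbf 1[\tau\le a]}\beta\Big)-\frac1\beta\ \le\ 2 .$$
Proposition 3 and the bounds following it give $\sum_{l=1}^Nf(a,\tau_l)\le1$. Also, $f(a',\tau)\le f(a,\tau)+\rho(a-a')$ for $a'\le a$.

The negative answers in $[t^*-1,t^*)$ lie in at most two slots, and all but at most one concern pending gaps. After discarding $O(N)$ of them, the rest form complete cycles $\tau_1,\dots,\tau_N$ in disjoint time intervals. A cycle that spans time $\Delta$ has total excess at most $1+N\rho\Delta$, and the spans sum to at most 1. Each requested server contributes at least 1 to $B$, so there are at most $B/N$ cycles. Hence
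$$\sum_{\rm pending}C_i\le\rho B_{\rm pen}+yI+B/N+O(N).\tag{5}$$

Adding (3), (4), (5) and the current gap, and using (2), we obtain
$$\mathrm{ALG}\le\Big(\rho+\frac1N\Big)B+D([0,T])+O(N)\le\Big(\rho+\frac1N\Big)\mathrm{OPT}+O(N).$$

## 6 Consistency Analysis

Assume that all predictions are correct. Let $R$ be the cost of the base algorithm minus OPT. We show that
$$R\le(c_0-1)(T+|Y|).\tag{6}$$
This suffices. The fallback never occurs, and by Lemma 1 the grace periods add at most $\mu E$. Propositions 2(a) and 3 then give
$$\mathrm{ALG}\le c_0(\mathrm{OPT}-E)+(1+\mu)E\le\max\{c_0,\Gamma(\rho)\}\cdot\mathrm{OPT}.$$

**Case 1: late bits.** By Propositions 1 and 2(b),
$$R=H_Q-H_M\le\min\{T,|Y|\}\le\tfrac12(T+|Y|).$$

**Case 2: early bits.** A released gap with $g_i>1$ now costs 1 rather than its price. The difference is the hot time of $M$ on that gap. So $R=H_Q-|A|$, where $A$ is the set of times at which $M$ is hot, excluding its stints on released gaps longer than 1.

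Consider a time $t\notin A$ at which $Q$ is hot. The times with $Q(t)\ne M(t)$ have measure at most $|Y|$. Otherwise $t\in[t_i,t_{i+1})$ and $Q(t)=s[r_i]\neq s[r_{i+1}]$, so $r_{i+1}$ is a conflict of $Q$. As $s[r_i]$ is hot, $t_{i+1}\le t+1$, and so $t+1\in Y$. These times also have measure at most $|Y|$. Therefore
$$R\le\min\{T,2|Y|\}\le\tfrac23(T+|Y|).$$

**Case 3: a window.** Let $P$ be the route followed, so that $R=H_Q-H_P$. For a planning time $u$, let $V(u)$ be the hot time in $[0,u+L]$ of the plan adopted at $u$.

**Lemma 2.** *Every adopted plan is proper. Consecutive planning times $u<u'$ satisfy $V(u')\ge V(u)+H_M([u+L,u'+L])$.*

*Proof.* Let $\pi$ be a proper plan adopted at $u$. A hot primary stays hot at least until the next request in the system, and $\pi$ equals $M$ from the first request after $u+L$. So at every time from $u+L$ on, $\pi$ is hot or equals $M$. Thus $\pi$ is a proper plan at $u'$ too, and the inequality follows.

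It remains to find a proper maximizer at $u'$. If $[u',u'+L]$ contains no request, then $\pi$ is the only plan. Otherwise let $r_i$ be the last request in this interval. A maximizer that is not proper stays, at $r_i$, at a server that is cold throughout $[t_i,u'+L]$. Moving at $r_i$ instead loses nothing and makes the plan proper. The same argument applies at time 0 and starts the induction. ∎

Since $V(0)\ge H_M([0,L])$, the lemma gives $H_P\ge H_M$. Hence $R\le|Y|$ by Proposition 2(b).

**Lemma 3.** *For each $j\ge1$, the interval $J=[jw-1,jw+L)$, of length $w$, satisfies $H_Q(J)-H_P(J)\le1$.*

*Proof.* Call a request time $a$ an *entry* if $Q(a)$ is the requested server. Any route can join $Q$ at an entry. There is no planning time in $(jw,jw+L)$, so $V(jw)=H_P([0,jw+L])$.

Suppose there is an entry $a\in[jw-1,jw)$. It is a planning time, and joining $Q$ is one of the available plans. As $V$ is nondecreasing,
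$$V(jw)\ge V(a)\ge H_P([0,a])+H_Q([a,a+L]).$$
Thus $H_P(J)\ge H_Q([a,a+L])$, and $[a,a+L]$ misses only one time unit of $J$.

Otherwise let $a\ge jw$ be the first entry after $jw-1$, with $a=\infty$ if there is none. During $[jw-1,a)$, the route $Q$ occupies a single gap, so it is hot for at most one time unit. The plan made at $jw$ could join $Q$ at $a$. Hence $H_P(J)\ge H_Q(J\cap[a,\infty))\ge H_Q(J)-1$. ∎

The plan made at time 0 is optimal on $[0,L)$, so $R=0$ if $T\le L$. Otherwise write $T=L+jw+x$ with $0\le x<w$. Then
$$R\le j+\min\{1,x\}\le j+\frac{L+x}{w}=\frac Tw .$$
Adding $wR\le T$ to $R\le|Y|$ gives (6). This completes the proof of Theorem 1.

## 7 Lower Bound Imposed by the Horizon

As in [5], the adversary waits for a deletion and then requests the deleted copy. Here the algorithm sees requests coming, so the adversary uses extra servers as decoys.

**Theorem 2.** *Let the predictor have horizon $w\ge1$. Every deterministic algorithm has consistency at least $1+\frac1{w+1}$, already with four servers. If the number of servers is unrestricted, every randomized algorithm has consistency at least $1+\frac1{w+2\sqrt w+2}$ against an oblivious adversary.*

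*Proof.* We may let the algorithm know, at every time $t$, all requests up to $t+w$. Fix a small $\epsilon>0$.

**Deterministic algorithms.** Round $j$ starts with a request at a server $u_j$ at time $b_j$, followed by a request at another server $v_j$ at time $b_j+\epsilon$. Initially $u_1=s_1$ and $b_1=0$.

Run the algorithm with no further requests. Let $x_j$ be the length of time after $b_j+\epsilon$ for which both servers continuously hold copies, capped at 2. Put
$$d_j=b_j+\epsilon+x_j,\qquad b_{j+1}=d_j+\epsilon+w.$$
The next round is invisible before $d_j+\epsilon$, so it does not change the run before then.

If $x_j<2$, one of $u_j,v_j$ lacks a copy at some moment of $[d_j,d_j+\epsilon)$. Take it as $u_{j+1}$, so that its request needs a transfer. If $x_j=2$, take $u_{j+1}=u_j$.

Choose $v_{j+1}$ from the other two servers. If possible, choose one that has never been requested, or that has lacked a copy between its last request and $d_j$. Its request then needs a transfer. If this is impossible, then $j\ge2$ and both of these servers held copies throughout $(d_{j-1},b_j)$. The second copy there costs at least $w\ge1$, and we charge it to round $j$ in place of the transfer.

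In addition, the algorithm holds one copy at all times and a second one during $(b_j+\epsilon,d_j)$. No cost has been counted twice. So round $j$ is charged at least $2x_j+w+2$ if $x_j<2$, and at least $w+5$ if $x_j=2$.

An offline strategy transfers the object to each $v_j$ and then keeps only the copy at $u_{j+1}$. It pays $x_j+w+1+2\epsilon$ per round, plus a constant overall. For $x\ge0$ and $w\ge1$,
$$\frac{2x+w+2}{x+w+1}\ge\frac{w+2}{w+1}\qquad\text{and}\qquad\frac{w+5}{w+3}\ge\frac{w+2}{w+1}.$$
Taking many rounds and letting $\epsilon\to0$ proves the first claim.

**Randomized algorithms.** Put $\kappa=\lceil\sqrt w\rceil$ and $h=\frac1{\kappa+1}$. In each round, its first server and $\kappa$ unused servers are requested within time $\epsilon$. One of these $\kappa+1$ servers, chosen uniformly, starts the next round $w+h$ time units later. An offline strategy pays at most $w+h+\kappa+\epsilon$ per round.

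The choice is invisible for the first $h$ time units. Suppose $\ell$ of the servers hold copies throughout that period. The algorithm pays at least $(\ell-1)h$ for extra copies, and the chosen server needs a transfer with probability at least $1-\ell h$. So its expected cost per round is at least $w+h+\kappa+(1-h)$. Finally,
$$\frac{w+h+\kappa}{1-h}=w+2\sqrt w+1+\frac{(\kappa-\sqrt w)^2+1}{\kappa}\le w+2\sqrt w+2 .$$
Taking many rounds and letting $\epsilon\to0$ proves the second claim. ∎

## 8 Lower Bound Imposed by Robustness

**Theorem 3.** *For any predictor, including one that forecasts the whole request sequence, a deterministic $c$-consistent and $\rho$-robust algorithm has $\rho\ge2$ and $c\ge\Gamma(\rho)$.*

*Proof.* We may assume $1<\rho\le\varphi^2$. Put $\beta=\frac1{\rho-1}$ and $y=\frac1\beta-\beta$. Fix a small $\eta>0$, and put $J=\lceil\beta^2/\eta\rceil$ and $T_0=\beta(J+3)$.

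The reference sequence $\sigma$ requests $n$ servers other than $s_1$ just after time 0, and then requests $s_1$ at time $T_0$. Below, simultaneous or immediate requests are separated by tiny delays. Each server has boundedly many requests, so the delays can be chosen to change its account by less than $\eta$.

Run the algorithm on $\sigma$ with correct predictions. Let $z_j$ be the time at which the $j$-th server first loses its copy after its request. Let $\hat F(t)$ be the fraction of these servers with $z_j\le t$, and put $\hat S(t)=\int_0^t(1-\hat F)$.

**Deviating from $\sigma$.** Fix $t\in[0,\beta-\eta)$. The adversary supplies the same predictions and follows $\sigma$ until time $t$. It then requests every server with $z_j\le t$.

From then on it *chases* each of the $n$ servers: if the server deletes its copy less than $\beta-\eta$ after its last request, it is requested immediately. The chase ends when a copy survives for $\beta-\eta$, or after $J$ such requests. All chases end before $T_0$, when $s_1$ is requested.

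An offline strategy keeps the copy at $s_1$, and keeps a copy at every other server from its first request to its last. Define a server's *balance* as the algorithm's storage and incoming transfer cost there, minus $\rho$ times the offline cost there.

The first request contributes $1-\rho=-\frac1\beta$. A chased gap of length $x<\beta-\eta$ contributes $x+1-\rho x\ge\eta/\beta$. So a complete chase contributes at least $\beta-\eta$, through either its last copy or its $J$ gaps.

If $z_j>t$, the chase covers everything after the server's first request. If $z_j\le t$, it is preceded by a gap that contributes $z_j+1-\rho t$. Using $\rho\beta=1+\beta$, the balance in both cases is at least
$$\min\{z_j,t\}+(\beta-t)\Big(1+\frac{\mathbf 1[z_j\le t]}\beta\Big)-\frac1\beta-\eta .$$
By robustness, the balances sum to at most $\rho T_0+K$. So for large $n$, allowing for the delays,
$$\hat S(t)+(\beta-t)\Big(1+\frac{\hat F(t)}\beta\Big)\le\frac1\beta+3\eta\qquad(0\le t<\beta-\eta).\tag{7}$$

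**Solving the inequality.** At $t=0$, (7) gives $\beta\le\frac1\beta+3\eta$. Since $\eta$ is arbitrary, $\beta\le1$ and $\rho\ge2$.

Put $A(t)=y+3\eta+\int_0^t\hat F$. Then (7) says that $(\beta-t)\hat F(t)\le\beta A(t)$. Since $A'=\hat F$ almost everywhere, the function $A(t)(\beta-t)^\beta$ is nonincreasing. Therefore
$$\hat F(t)\le\frac{\beta A(t)}{\beta-t}\le(y+3\eta)\Big(\frac\beta{\beta-t}\Big)^{1+\beta}.$$
On $\sigma$, the algorithm pays at least $n(1+\hat S(\beta-\eta)-\eta)$, while $\mathrm{OPT}\le n+T_0$. Let $n\to\infty$ and then $\eta\to0$. Dominated convergence and Proposition 3 give $c\ge1+\int_0^\beta(1-F)=\Gamma(\rho)$. ∎

**Corollary 1.** *For $\rho\ge2$, the infimum of the consistency of deterministic $\rho$-robust algorithms is*

- *$\max\{1+\frac1{w+1},\Gamma(\rho)\}$ with a window $w\ge1$;*
- *$\max\{\frac32,\Gamma(\rho)\}$ with late bits;*
- *$\Gamma(\rho)$ with early bits, provided that $\Gamma(\rho)\ge\frac53$.*

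*Proof.* Theorems 2 and 3 give the lower bounds. For $\rho>2$, apply Theorem 1 with a target slightly below $\min\{\rho,\varphi^2\}$ and a large $N$, and use the continuity of $\Gamma$. For $\rho=2$, the algorithm of [5] with $\alpha=1$ is 2-competitive and ignores predictions. ∎

Evaluating (1) gives $\Gamma(2.016)>\frac53>\Gamma(2.0165)$, which yields the figures in contribution 4.

## 9 Concluding Remarks

For $0<\delta<\frac12$, deterministic consistency $1+\delta$ requires a horizon of $(\frac1\delta-1)\lambda$, and a window of that length suffices. As $\delta\to0$, randomization can shorten the required horizon only by a lower-order term. In contrast to server provisioning [8], no finite window gives optimality.

The curve $\Gamma$ concerns guarantees that are uniform in the number of servers. If an additive $O(n\lambda)$ is allowed, robustness 2 costs no consistency. To see this, use $\beta=1$ and no grace periods. Section 5 then applies with $\rho=2$ and $y=0$, once we bound the excess of each of the at most $n$ pending gaps by 2.

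We have not determined the trade-off for early bits below consistency $\frac53$, the optimal ratios for horizons shorter than $\lambda$, or the exact randomized ratios.

## Appendix A: Proof of Proposition 1

The primary copy costs $T$. A released copy that is kept costs its price, and one that is deleted has price 1. The algorithm begins and ends with one copy, so deletions and transfers are equally many. Its cost is therefore $T+X(P)$.

On each gap, the hot time of the stint plus the price of the release, if there is one, equals $\min\{1,g_i\}$. The only exception is the one infinite gap that is never released, where the sum is 0. Hence $X(P)=B-1-H_P$.

It remains to show that every strategy costs at least $T+X(P)$ for some $P$. Call a gap *kept* if it is finite and its server holds a copy throughout it. Every other finite gap needs its own transfer. So does the first request at each server except $s_1$, and each requested server has one infinite gap. Thus the number of transfers is at least the number of gaps that are not kept, minus 1.

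At each conflict, let $P$ prefer a kept gap to one that is not kept, and the later-ending of two kept gaps. One infinite gap is never released, so the transfers pay for all releases of gaps that are not kept.

By induction over the requests, whenever some kept gap is in progress, $P$ occupies the one that ends last. So at each time the strategy holds at least one more copy than there are released kept gaps in progress. Its storage cost therefore covers $T$ and the prices of the released kept gaps. ∎

## Appendix B: Proof of Proposition 2

(a) Spread each release of $Q$, made at time $u$ with price $p$, over the interval $[u,u+p)$. Let $x(t)$ count the intervals that contain $t$. Then $\mathrm{OPT}=T+\int x$.

If $t\in Y$, the gap released at the latest conflict up to time $t$ has not yet ended, because its end would be another conflict. Hence $x(t)\ge1$.

Every server requested in $(t-1,t]$, other than $Q(t)$, has had its present gap released in that interval. Hence $x(t)\ge k(t)-1$, and $k(t)\ge2$ implies $t\in Y$. Together these give $x\ge\mathbf 1_Y+(k-2)_+$, and integration proves (a).

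(b) Consider a stint $[t_i,b)$ of $Q$. It agrees with $M$ until $t_{i+1}$. If $t_{i+1}<b$, then $r_{i+1}$ is a conflict. The hot time in $[t_{i+1},b)$ is then at most
$$\min\{1,b-t_{i+1}\}\le|Y\cap[t_{i+1},b)|.$$
The stints are disjoint, so summing proves (b). ∎

## Appendix C: Proof of Proposition 3

If $\rho=2$, then $y=0$ and $\mu=1=\Gamma(2)-1$. Let $\rho>2$ and put $v=y^{1/(1+\beta)}$. The function $F$ reaches 1 at $\bar t=\beta(1-v)$. For $t\le\bar t$, integration gives
$$y+\int_0^tF=y\Big(\frac\beta{\beta-t}\Big)^{\beta}=\frac{(\beta-t)F(t)}\beta .$$
The left side equals $\frac1\beta-S(t)-(\beta-t)$, so the claimed inequality is an equality for $t\le\bar t$. After $\bar t$, both $S$ and $F$ are constant and $(\beta-t)_+$ does not increase, so the inequality persists.

At $t=\bar t$, the equality gives $\mu=\frac1\beta-(1+\beta)v$. Substituting $\frac1\beta=\rho-1$, $1+\beta=\frac\rho{\rho-1}$ and $y=\frac{\rho(\rho-2)}{\rho-1}$ yields $\mu=\Gamma(\rho)-1$. ∎
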